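# A provable failure of convergence for collapsed variational inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collapsed variational Bayes (CVB) and its zero-order version CVB0 are standard deterministic methods for fitting latent Dirichlet allocation. Both iterate a closed form update, and whether the iterates always converge has been an open question. We show that they do not. On a corpus of nine tokens, with two topics and hyperparameters in an open set, each method fails to converge from almost every initialisation. This holds for every update order and every amount of damping. For CVB0, we also construct such a corpus for every choice of the Dirichlet hyperparameters.

## 1 Introduction

The posterior distribution of latent Dirichlet allocation (LDA; Blei et al., 2003) is intractable and has to be approximated. Collapsed variational inference integrates out the topics and their proportions, and fits a product distribution to the topic assignments that remain.

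The exact coordinate updates are expensive, so they are replaced by Taylor approximations. The second-order approximation is the CVB algorithm of Teh et al. (2006). The zero-order one is the CVB0 algorithm of Asuncion et al. (2009), which is widely used for its speed and accuracy.

The approximate updates no longer perform coordinate descent on the variational objective. Sato and Nakagawa (2012) interpret CVB0 through local divergence projections, but this gives no global objective. Foulds et al. (2013) prove convergence of a stochastic variant, which no longer removes the current token from the counts and is an online EM algorithm. Ishiguro et al. (2014, 2017) point out that convergence of CVB and CVB0 themselves is unresolved, and work around the question by averaging the iterates. To our knowledge, there has been neither a convergence proof nor a counterexample such as that of Powell (1973) for coordinate descent.

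Our contribution is a negative answer for both algorithms. They fail on the corpus

$$\texttt{a a b},\qquad \texttt{b b c},\qquad \texttt{c c a}.$$

For suitable hyperparameters, the only fixed point is the uniform one, and almost no trajectory converges to it. Damping, reshuffling and parallel updates do not help. For CVB0, no choice of hyperparameters guarantees convergence either: for all $\alpha,\beta>0$, there is a corpus on three words with the same behaviour.

The mechanism is that of rotating waves in bifurcations with cyclic symmetry (Golubitsky et al., 1988), although we use no theorem from that theory. Instability of the uninformative fixed point was studied for uncollapsed topic models by Ghorbani et al. (2019). In our examples, the iterates have no other fixed point to go to.

Our corpora are constructed for the purpose and use two topics. They rule out a general convergence theorem, but do not show how often the failure occurs on real text.

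**Table 1: Notations**

| Symbol | Meaning |
|---|---|
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_\infty$ | Euclidean and maximum norms |
| $f$ | $f(x)=\operatorname{artanh}x=\sum_{k\ge0}x^{2k+1}/(2k+1)$ |
| $\omega$ | the cube root of unity $(-1+\mathrm i\sqrt3)/2$ |
| $\langle\cdot\rangle$ | average over the tokens |
| $\langle\cdot\rangle_\varphi$, $\dot x$ | average over an angle $\varphi$, derivative in $\varphi$ |

## 2 Collapsed variational inference problem

A corpus has $N$ tokens over a vocabulary of $W$ words. The symmetric Dirichlet priors have parameters $\alpha>0$ for documents and $\beta>0$ for topics. Token $i$ carries a probability vector $\gamma_i$ over the topics.

Each token belongs to three *groups*: its document, the tokens of its word, and the whole corpus. Their prior masses $\nu_G$ are $\alpha$, $\beta$ and $W\beta$. For a group $G$ containing $i$, let

$$n_{Gk}=\sum_{j\in G\setminus i}\gamma_{jk},\qquad 
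\Lambda_{Gk}=(\nu_G+n_{Gk})\exp\left(-\vartheta\,\frac{\sum_{j\in G\setminus i}\gamma_{jk}(1-\gamma_{jk})}{2(\nu_G+n_{Gk})^2}\right).$$

The update of token $i$ is

$$\gamma_{ik}\ \propto\ \Lambda_{\mathrm{doc},k}\,\Lambda_{\mathrm{word},k}\,/\,\Lambda_{\mathrm{all},k}, \tag{1}$$

with $\vartheta=0$ for CVB0 and $\vartheta=1$ for CVB.

From now on there are two topics, and $s_i=\gamma_{i1}-\gamma_{i2}\in(-1,1)$. Put

$$\ell_G=|G|-1,\qquad p_G=\frac1{\ell_G+2\nu_G},\qquad \rho_G=\ell_Gp_G<1,\qquad u_{Gi}=p_G\sum_{j\in G\setminus i}s_j .$$

Since $\nu_G+n_{Gk}=(1\pm u_{Gi})/(2p_G)$, update (1) replaces $s_i$ by $T_i(s)$, where

$$f(T_i(s))=\psi_{\mathrm{doc},i}+\psi_{\mathrm{word},i}-\psi_{\mathrm{all},i},\qquad
\psi_{Gi}=f(u_{Gi})+\vartheta\,\frac{p_G^2\,u_{Gi}}{(1-u_{Gi}^2)^2}\sum_{j\in G\setminus i}(1-s_j^2). \tag{2}$$

The map $T$ is odd and real analytic. Because $|u_{Gi}|\le\rho_G$, its values lie in a compact subcube of $(-1,1)^N$. Its fixed points are the zeros of

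$$E_i(s)=f(s_i)-f(T_i(s))=(Ms)_i+C_i(s)+O(\|s\|_\infty^5), \tag{3}$$

where $C$ is homogeneous of degree three. The matrix $M$ is symmetric. With $\lambda_G=p_G+\vartheta\ell_Gp_G^3$, its entries are $M_{ii}=1$ and, for $i\ne j$,

$$M_{ij}=\lambda_{\mathrm{all}}-\lambda_{\mathrm{doc}}\mathbf 1[\text{same document}]-\lambda_{\mathrm{word}}\mathbf 1[\text{same word}]. \tag{4}$$

The uniform assignment $s=0$ is always a fixed point.

## 3 Damped fixed point algorithm

**Damping.** Given a step $\eta\in(0,1]$ and a link $\zeta\in\{\mathrm{id},f\}$, the damped update is

$$\zeta(s_i)\leftarrow(1-\eta)\,\zeta(s_i)+\eta\,\zeta(T_i(s)). \tag{5}$$

The link $\mathrm{id}$ averages probabilities. The link $f$ averages log-odds, as in the Kullback–Leibler proximal update of Baqué et al. (2015).

**Update procedure.** A *sweep* consists of a step, a link and an ordered partition of the tokens into blocks. It is *sequential* if the blocks are singletons, and *parallel* if there is one block. The usual algorithms repeat one sequential sweep with $\eta=1$.

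> **Algorithm 1: Damped CVB or CVB0**
>
> **Input:** a point $s^0\in(-1,1)^N$ and a sequence of sweeps, called the schedule.
>
> For $t=1,2,\dots$:
> 1. Visit the blocks of sweep $t$ in order.
> 2. In each block, apply (5) with step $\eta_t$ to all its tokens simultaneously.
> 3. Call the result $s^t$.

**Definition 1.** A schedule is *admissible* if $\sum_t\eta_t=\infty$ and at least one of the following holds.

- (S1) Every finite initial segment of the schedule occurs again at arbitrarily late times.
- (S2) Every sweep has $\eta_t\le1/2$, or is sequential with $\eta_t<1$.

**Remark 2.** Condition (S1) covers any repeated sweep, with any step in $(0,1]$. It also holds almost surely when the step is constant and the order is reshuffled independently at each sweep. Condition (S2) allows decreasing steps such as $\eta_t=1/(t+1)$, with arbitrary orders.

## 4 Non-convergence of the algorithm

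We first reduce non-convergence to two properties of the corpus, and then construct corpora that have them.

### 4.1 A general non-convergence result

**Lemma 3.** *Assume that:*

*(i) $0$ is the only fixed point of $T$;*

*(ii) $M$ is invertible, has a negative eigenvalue, and satisfies $\lambda_{\max}(M)<2$.*

*Then, for every admissible schedule and Lebesgue-almost every $s^0$, the sequence $(s^t)$ does not converge.*

This is a saddle avoidance statement in the spirit of Lee et al. (2019). Their results need nonsingular update maps, and an undamped sequential sweep is singular everywhere. We handle this by comparing ranks.

**Proof.** *Step 1: any limit is $0$.* The iterates stay in a compact subcube. If $s^t\to\hat s$, the intermediate points of the sweeps also tend to $\hat s$, since each coordinate changes once per sweep. If $T_i(\hat s)\neq\hat s_i$, then $(s^t_i-s^{t-1}_i)/\eta_t$ eventually has a fixed sign and stays away from zero. This contradicts $\sum_t\eta_t=\infty$. Hence $\hat s=0$ by (i).

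*Step 2: a quadratic form decreases near $0$.* Let $q(\delta)=\delta^\top M\delta$, and let $H$ be the map of a sweep. We apply to $q$ the usual pair of estimates for coordinate methods, sufficient decrease and a gradient bound (as in Baqué et al., 2015).

Let $P_j$ be the projection on the $j$-th block. The derivative $DH(0)$ acts by $\delta^0=\delta$ and $\delta^j=\delta^{j-1}-\eta g_j$, where $g_j=P_jM\delta^{j-1}$. Therefore

$$q(\delta^j)\le q(\delta^{j-1})-\eta\,(2-\lambda_{\max}(M))\|g_j\|^2,\qquad 
P_jM\delta=g_j+\eta P_jM\sum_{l<j}g_l .$$

As $M$ is invertible, the second relation bounds $\|\delta\|^2$ by a constant times $\sum_j\|g_j\|^2$. So there is $c_0>0$, independent of the sweep, such that

$$q(DH(0)\delta)\le q(\delta)-c_0\eta\|\delta\|^2 .$$

The map $H$ is jointly smooth in $s$ and $\eta\in[0,1]$, and is the identity for $\eta=0$. There are finitely many ordered partitions. Thus $\|DH(s)-DH(0)\|=O(\eta\|s\|)$ near $0$, uniformly over sweeps. Averaging $DH$ along segments, we obtain a ball $U$ around $0$ such that, for all sweeps, all $s,s'\in U$ and all $\delta$,

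$$q(DH(s)\delta)\le q(\delta),\qquad q(H(s)-H(s'))\le q(s-s'). \tag{6}$$

*Step 3: almost no trajectory tends to $0$.* Let $\Phi_t$ be the analytic map $s^0\mapsto s^t$, and let $d_t$ be the maximal rank of its derivative. This rank is attained outside a null set and does not increase with $t$. Choose $k\ge1$ with $d_k=\min_t d_t$.

Suppose that the trajectories tending to $0$ start from a set of positive measure. Then, for some $t_0$, the Borel set

$$Z=\{s:\ \Phi_t(s)\in U\text{ for all }t\ge t_0,\ \ \Phi_t(s)\to0\}$$

has positive measure. For $s,s'\in Z$ and $t\ge t_0$, the sequence $q(\Phi_t(s)-\Phi_t(s'))$ is nonincreasing by (6), and tends to $0$. It is therefore nonnegative.

Choose a density point $s\in Z$ at which every $D\Phi_t$ has rank $d_t$. Every direction is a limit of directions from $s$ to points of $Z$. Hence

$$q\ge0\quad\text{on }V_t:=\operatorname{range}D\Phi_t(s),\qquad t\ge t_0. \tag{7}$$

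Under (S2), the determinant of $DH(0)$ is $\prod_B\det(I-\eta M_{BB})\ne0$, the product running over the blocks. So $d_t=N$, and (7) contradicts (ii).

Under (S1), choose $t\ge t_0$ such that sweeps $t+1,\dots,t+k$ repeat the first $k$ sweeps. The matrix $D=D\Phi_k(\Phi_t(s))$ has rank at most $d_k$. Its range contains $V_{t+k}$, which has dimension $d_k$, so its range equals $V_{t+k}$. Take $\delta$ with $q(\delta)<0$. Applying (6) $k$ times gives $q(D\delta)<0$, which contradicts (7). ∎

### 4.2 Properties

#### Circulation

Call a corpus *cyclic* if its vocabulary is $\mathbb Z_3$ and there is a permutation $\pi$ of the tokens, of order three, that maps documents onto documents and adds $1$ to each word.

A *wave* is a vector $s_i=\operatorname{Re}z_i$ whose complex amplitudes satisfy $z_{\pi(i)}=\omega z_i$. Put $s_i(\varphi)=\operatorname{Re}(e^{\mathrm i\varphi}z_i)$. The *circulation* of the wave is

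$$\tau(s)=\big\langle\,\dot s(\varphi)\cdot C(s(\varphi))\,\big\rangle_\varphi .$$

Any part of $C$ that is a gradient contributes nothing to $\tau$.

**Lemma 4.** *In a cyclic corpus, let $(\Omega s)_i=s_{\pi(i)}-s_{\pi^{-1}(i)}$. Then $\Omega s\cdot Ms=0$ for every $s$, and $\Omega s\cdot C(s)=\sqrt3\,\tau(s)$ for every wave $s$.*

**Proof.** The matrix $\Omega$ is antisymmetric and commutes with the symmetric matrix $M$. This gives the first identity.

For a wave, $\Omega s=\sqrt3\,\dot s(0)$. The function $\dot s(\varphi)\cdot C(s(\varphi))$ is a trigonometric polynomial with frequencies in $\{0,\pm2,\pm4\}$. Shifting $\varphi$ by a third of a turn permutes the tokens by $\pi$ and leaves this function unchanged. So it is constant. ∎

Multiplying (3) by $\Omega s$ thus removes the linear term exactly. This will let us exclude small nonzero fixed points whenever the relevant waves have nonzero circulation.

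#### The nine-token corpus

For $j\in\mathbb Z_3$, document $j$ contains two tokens of word $j$, with variables $x_j,x'_j$, and one token of word $j+1$, with variable $y_j$.

Take $\beta=1$ and write $p=p_{\mathrm{doc}}=1/(2+2\alpha)$. Then $p_{\mathrm{word}}=1/4$ and $p_{\mathrm{all}}=1/14$. Set

$$a=\lambda_{\mathrm{doc}},\qquad b=\lambda_{\mathrm{word}},\qquad m=1-\lambda_{\mathrm{all}},\qquad 
\Delta=m(m-a-b)-2(a^2-ab+b^2).$$

Since $m>2b$, the quantity $\Delta$ is strictly decreasing in $a>0$, hence strictly increasing in $\alpha$. Let $\alpha_*$ be its zero.

- For CVB0, $a=p$, $b=1/4$ and $m=13/14$. Thus $\Delta=\frac{99}{196}-\frac37a-2a^2$. It vanishes at $a=3(\sqrt{23}-1)/28$, which gives $\alpha_*=(7\sqrt{23}-26)/33\approx0.229$.
- For CVB, $a=p+2p^3$, $b=9/32$ and $m=635/686$. We have $\Delta>0.0009$ at $p=0.32$ and $\Delta<-0.002$ at $p=0.321$. At the zero, $0.32<p<0.321$ and $0.3855<a<0.3872$, so $\alpha_*\approx0.56$.

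**Lemma 5.** *At $\alpha=\alpha_*$, the spectrum of $M$ lies in $[0,2)$. Its kernel consists of the waves whose amplitudes on document $0$ are $z(1,1,Y)$, with $z\in\mathbb C$ and $Y=2(a+b\omega)/m$. For $\alpha$ slightly below $\alpha_*$, property (ii) holds.*

**Proof.** The vectors whose document and word sums all vanish form a space of dimension four. On it, $M$ has the eigenvalue $m+a+b$. The constant vector has eigenvalue $1-2a-2b+8(1-m)$. With the values above, both lie in $(0,2)$.

The other four dimensions consist of the waves $x_j=x_j'=\operatorname{Re}(X\omega^j)$, $y_j=\operatorname{Re}(Y\omega^j)$. On $(X,Y)$, the matrix $M$ acts as

$$\begin{pmatrix}m-a-b&-(a+b\bar\omega)\\-2(a+b\omega)&m\end{pmatrix}.$$

This matrix has trace $2m-a-b\in(0,2)$ and determinant $\Delta$. All three claims follow. ∎

**Lemma 6.** *At $\alpha=\alpha_*$, the only fixed point is $0$.*

**Proof.** Fix a group $G$ and drop its index. Let $\sigma_i^2=\ell^{-1}\sum_{j\in G\setminus i}s_j^2$. By Cauchy–Schwarz, $u_i=\rho\sigma_i\xi_i$ with $|\xi_i|\le1$. For $k\ge1$, the part of $\psi_i$ of degree $2k+1$ is

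$$(\rho\sigma_i)^{2k+1}\xi_i^{2k-1}\left[\left(\frac1{2k+1}+\vartheta\frac{(k+1)\rho^2}{\ell}\right)\xi_i^2-\vartheta\frac k\ell\right].$$

We have $\rho_{\mathrm{word}}=1/2$ and $\rho_{\mathrm{all}}=4/7$. Also $\rho_{\mathrm{doc}}<0.82$ for CVB0 and $\rho_{\mathrm{doc}}<0.65$ for CVB. In particular $\rho^2\le1/2$ whenever $\vartheta=1$, so the bracket lies between $-\vartheta k/\ell$ and $1/(2k+1)$.

The inequalities of Hölder and Jensen give $\sum_{i\in G}|s_i|\sigma_i^{2k+1}\le\sum_{i\in G}s_i^{2k+2}$. Summing over groups and degrees,

$$s\cdot E(s)\ \ge\ s^\top Ms+\sum_{k\ge1}\frac{1-\theta_k}{2k+1}\sum_is_i^{2k+2},$$

where

$$\theta_k=\sum_{G\in\{\mathrm{doc},\mathrm{word},\mathrm{all}\}}\rho_G^{2k+1}\max\left\{1,\ \vartheta\,\frac{k(2k+1)}{\ell_G}\right\}.$$

For CVB0, $\theta_k\le0.82^3+0.5^3+(4/7)^3<0.87$. For CVB,

$$\theta_1\le\tfrac32(0.65^3+0.5^3)+(4/7)^3<0.79,\qquad 
\theta_2\le5(0.65^5+0.5^5)+\tfrac54(4/7)^5<0.82,$$

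and $\theta_{k+1}\le2.1\cdot0.65^2\,\theta_k<\theta_k$ for $k\ge2$. Since $M$ is positive semidefinite, $s\cdot E(s)>0$ for $s\ne0$. ∎

**Lemma 7.** *At $\alpha=\alpha_*$, every nonzero vector in $\ker M$ has nonzero circulation.*

**Proof.** The circulation is proportional to $|z|^4$, so take $z=1$. The term $s_i^3/3$ in $C_i$ is a gradient. A wave has zero total sum, so along it the cubic part of $\psi_{\mathrm{all},i}$ is a combination of $s_i^3$ and $s_i\|s\|^2$. These are gradients too. Only documents and words contribute.

In a group of three tokens with parameter $p$, let $x,y$ be the variables of the two tokens other than $i$. By (2), the cubic part of $\psi_i$ is

$$\Psi(x,y)=k_1(p)(x^3+y^3)+k_2(p)(x^2y+xy^2).$$

Here $(k_1,k_2)=(p^3/3,\ p^3)$ for CVB0, and $(k_1,k_2)=(4p^5-2p^3/3,\ 12p^5)$ for CVB.

For $x=\cos\varphi$ and $y=\operatorname{Re}(Ye^{\mathrm i\varphi})$,

$$\langle x^3\dot y\rangle_\varphi=-\tfrac38\operatorname{Im}Y,\qquad
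\langle y^3\dot x\rangle_\varphi=\tfrac38|Y|^2\operatorname{Im}Y,$$

$$\langle x^2y\dot x\rangle_\varphi=\tfrac18\operatorname{Im}Y,\qquad
\langle xy^2\dot x\rangle_\varphi=\tfrac14\operatorname{Re}Y\operatorname{Im}Y .$$

A group with amplitudes $(1,1,Y)$ therefore gives

$$\big\langle2\Psi(x,y)\dot x+\Psi(x,x)\dot y\big\rangle_\varphi=\frac{\operatorname{Im}Y}4\Big[3k_1(|Y|^2-1)+2k_2(\operatorname{Re}Y-1)\Big].$$

Document $0$ has $Y=(2a-b+\mathrm i\sqrt3\,b)/m$. Word $0$ has amplitudes $(1,1,\bar\omega Y)$, with $\bar\omega Y=(2b-a-\mathrm i\sqrt3\,a)/m$. Since $\Delta=0$, we have $|Y|^2=2(m-a-b)/m$. Adding the three documents and the three words,

$$\tau=-\frac{3\sqrt3}{4m^2}\,\big(b\,\Gamma_{\mathrm{doc}}-a\,\Gamma_{\mathrm{word}}\big),$$

where

$$\begin{aligned}
\Gamma_{\mathrm{doc}}&=3k_1(p)(m-2a-2b)+2k_2(p)(2a-b-m),\\
\Gamma_{\mathrm{word}}&=3k_1(\tfrac14)(m-2a-2b)+2k_2(\tfrac14)(2b-a-m).
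\end{aligned}$$

For CVB0, using $\Delta=0$ once more,

$$\begin{aligned}
b\,\Gamma_{\mathrm{doc}}-a\,\Gamma_{\mathrm{word}}&=ab(a-b)\big[2(a^2-ab+b^2)-m(a+b)\big]\\
&=ab(a-b)\,m\,(m-2a-2b)<0 .
\end{aligned}$$

For CVB, the bounds on $p$ and $a$ give

$$-0.412<m-2a-2b<-0.407,\qquad 2a-b-m<-0.432,\qquad 2b-a-m>-0.751,$$

as well as $-0.026<3k_1(p)<0$ and $2k_2(p)>0.08$. Also $3k_1(\frac14)=-\frac5{256}$ and $2k_2(\frac14)=\frac3{128}$. Hence $\Gamma_{\mathrm{doc}}<-0.023$ and $\Gamma_{\mathrm{word}}>-0.01$, so

$$b\,\Gamma_{\mathrm{doc}}-a\,\Gamma_{\mathrm{word}}<-0.0064+0.0039<0. \qquad ∎$$

**Proposition 8.** *For all $(\alpha,\beta)$ near $(\alpha_*,1)$, the only fixed point of the nine-token corpus is $0$.*

**Proof.** Otherwise, take nonzero fixed points $s$ along a sequence of parameters tending to $(\alpha_*,1)$. They lie in a common compact subcube, so they tend to $0$ by Lemma 6. Along a subsequence, $s/\|s\|$ tends to a unit vector $\hat s$.

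By (3), $Ms=O(\|s\|^3)$, so $\hat s$ lies in the kernel of the limiting matrix. By (3) and Lemma 4, $\Omega s\cdot C(s)=O(\|s\|^6)$. Dividing by $\|s\|^4$ and taking the limit gives $\tau(\hat s)=0$. This contradicts Lemma 7. ∎

#### Arbitrary hyperparameters

We now consider CVB0 with arbitrary fixed $\alpha,\beta>0$. The vocabulary is $\mathbb Z_3$, and there are two kinds of documents.

- A *short* document contains each word once.
- A *long* document of type $j$ contains $L-1$ tokens of word $j$ and one token of word $j+1$, where $L\ge3$.

The three long types occur equally often, so the corpus is cyclic. Let $\varepsilon$ be the fraction of tokens in long documents. Every rational $\varepsilon\in(0,1)$ is realised by arbitrarily large corpora. The long documents respond strongly to small differences between the topics, so a small fraction of them will destabilise $0$.

Write $u_i,v_i,r_i$ for $u_{Gi}$ when $G$ is the document, the word and the corpus. Fixed points satisfy

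$$f(s_i)=f(u_i)+h_i,\qquad h_i=f(v_i)-f(r_i). \tag{8}$$

Let $w_i$ be the word of token $i$, let $\bar s_w$ be the mean of $s$ over word $w$, and let $\bar s=\langle s\rangle$. Then

$$v_i=\bar s_{w_i}+O(\|s\|_\infty/N),\qquad r_i=\bar s+O(\|s\|_\infty/N). \tag{9}$$

Put $\mu_i=\bar s_{w_i}-\bar s$. The map $\Pi:s\mapsto\mu$ is the orthogonal projection on the plane of waves $\mu_i=\operatorname{Re}(z\omega^{w_i})$.

Let $p_0=1/(2+2\alpha)$ and $p=1/(L-1+2\alpha)$ be the parameters of the short and long documents, and let $\kappa=2\alpha p$. Define $A$ by $(As)_i=s_i-u_i$. The matrix $I-A$ is symmetric, with nonnegative entries and row sums at most $1-\kappa$. Moreover $\kappa I\preceq A\preceq\frac32I$ and $\|A^{-1}\|_{\infty}\le1/\kappa$.

Direct substitution shows that $g=A^{-1}\mu$ is given on a document $G$ by

$$g_i=\frac1{1+p_G}\Big(\mu_i+\frac1{2\alpha}\sum_{j\in G}\mu_j\Big). \tag{10}$$

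This is again a wave. The averages of $\mu_ig_i$ over short and long documents are $\chi_0\langle\mu^2\rangle$ and $\chi_L\langle\mu^2\rangle$, where

$$\chi_0=\frac1{1+p_0}<1,\qquad \chi_L=\frac1{1+p}\Big(1+\frac{L^2-3L+3}{2\alpha L}\Big).$$

Thus

$$\Pi A^{-1}\Pi=\chi(\varepsilon)\,\Pi,\qquad \chi(\varepsilon)=(1-\varepsilon)\chi_0+\varepsilon\chi_L . \tag{11}$$

For large $L$, there is a unique $\varepsilon_*\in(0,1)$ with $\chi(\varepsilon_*)=1$. The numbers $\kappa$, $\varepsilon_*$ and $1/\chi_L$ are all of order $1/L$, with constants depending only on $\alpha$.

**Lemma 9.** *Fix $L$ sufficiently large. Along any sequence of these corpora with $N\to\infty$ and $\varepsilon\to\varepsilon_*$, any choice of fixed points satisfies $\|s\|_\infty\to0$.*

**Proof.** The positive constants $c_1,c_2,\dots$ depend only on $\alpha$. The terms $o(1)$ refer to the sequence, with $L$ fixed, and are uniform over tokens. It suffices to treat subsequences along which the three means $\bar s_w$ converge. By oddness, we may assume $\bar s\ge0$. Let $R=\max_w|\bar s_w|$.

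*Step 1: $\bar s$ stays away from $1$.* In the notation of (1),

$$e^{2h_i}=\frac{n_{\mathrm{word},1}+\beta}{n_{\mathrm{all},1}+3\beta}\cdot\frac{n_{\mathrm{all},2}+3\beta}{n_{\mathrm{word},2}+\beta}.$$

The first factor is at most $1$. For a token of the word with the smallest mean, $n_{\mathrm{all},2}\le3n_{\mathrm{word},2}+2$, so the second factor is at most $3+2/\beta$. Since $|u_i|\le1-\kappa$, equation (8) keeps $s_i$ away from $1$ on a third of the tokens. Hence $\lim\bar s<1$, and $f(r_i)=f(\bar s)+o(1)$.

*Step 2: eventually $R\le c_1/L$.* Consider the word with the largest mean $\bar s_+$. We claim that its tokens satisfy $f(v_i)\le f(\bar s_+)+o(1)$. If $\lim\bar s_+<1$, this follows from (9). If $\bar s_+\to1$, then $h_i\to\infty$ and $s_i\to1$ on these tokens, so eventually

$$v_i-\bar s_+=\frac{(1-2\beta)\bar s_+-s_i}{N/3-1+2\beta}<0 .$$

This proves the claim. On this word we therefore have $h_i\le h$, for a number $h\ge0$ with $h=f(\bar s_+)-f(\bar s)+o(1)$.

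The function $u\mapsto\tanh(f(u)+h)=(u+\tanh h)/(1+u\tanh h)$ is concave. Let $\bar u$ be the mean of $u_i$ over this word. Jensen's inequality gives $f(\bar s_+)\le f(\bar u)+h$, and hence $\bar s\le\bar u+o(1)$.

A short document contains each of the other two words once, so $\bar u\le p_0(3\bar s-\bar s_+)+2\varepsilon$. Combining the last two inequalities,

$$(\bar s_+-\bar s)+2\alpha\bar s\le(4+4\alpha)\varepsilon+o(1).$$

Both terms on the left are nonnegative, and $|\bar s_w-\bar s|\le2(\bar s_+-\bar s)$ for every $w$. This proves the bound. We take $L$ large enough that $c_1/L\le1/2$.

*Step 3: $R\to0$.* Hölder's inequality gives $\langle su^{2k+1}\rangle\le(1-\kappa)^{2k+1}\langle s^{2k+2}\rangle$. Expanding $f$, we get

$$\langle s\,(f(s)-f(u))\rangle\ge\langle s\,As\rangle+\tfrac\kappa3\langle s^4\rangle .$$

For $|x|\le1/2$ we have $x^2\le xf(x)\le x^2+x^4$. With (9), this gives $\langle sh\rangle\le\langle\mu^2\rangle+R^4+o(1)$, where $h$ now denotes the vector $(h_i)$.

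Put $e=s-g$. Since $\langle s\mu\rangle=\langle\mu^2\rangle$ and $\chi(\varepsilon)\to1$, we have $\langle e\,Ae\rangle=\langle s\,As\rangle-\langle\mu^2\rangle+o(1)$. Multiplying (8) by $s_i$ and averaging therefore yields

$$\kappa\,\langle e^2+s^4/3\rangle\le R^4+o(1). \tag{12}$$

We bound the left side from below in two ways. First, $\langle e\rangle=\bar s$ and $|\bar s|\le c_1/L$, so

$$\kappa\langle e^2\rangle\ge\kappa\bar s^2\ge c_2L\,\bar s^4 .$$

Second, $\|e\|_\infty\le1+2R/\kappa\le c_3$, so $g_i^4\le8(e_i^4+s_i^4)\le c_4(e_i^2+s_i^4/3)$. By Cauchy–Schwarz, the average of $g^2$ over long documents is at least $\chi_L^2\langle\mu^2\rangle$. Thus

$$\kappa\langle g^4\rangle\ge\kappa\,\varepsilon\,\chi_L^4\langle\mu^2\rangle^2\ge c_5L^2\langle\mu^2\rangle^2 .$$

Since $R^4\le8\bar s^4+72\langle\mu^2\rangle^2$, the left side of (12) is at least $c_6LR^4$. For $L>1/c_6$, this forces $R\to0$.

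It follows that $\|h\|_\infty\to0$. At a token where $|s_i|$ is largest, (8) and $f'\ge1$ give

$$\kappa\|s\|_\infty\le f(\|s\|_\infty)-f((1-\kappa)\|s\|_\infty)\le\|h\|_\infty. \qquad ∎$$

**Proposition 10.** *For all $\alpha,\beta>0$, one of these corpora has properties (i) and (ii) for CVB0.*

**Proof.** Fix $L$ as in Lemma 9. We first show that (i) holds whenever $\varepsilon$ is close enough to $\varepsilon_*$ and $N$ is large enough.

Otherwise, there is a sequence as in Lemma 9 with nonzero fixed points. Put $\sigma=\|s\|_\infty$, which tends to $0$. By (8) and (9), $As=\mu+o(\sigma)$ in the maximum norm, so $s=g+o(\sigma)$. In particular, the amplitude $z$ of $\mu$ satisfies $|z|\ge(\kappa-o(1))\sigma$.

Here $C_i=(s_i^3-u_i^3-v_i^3+r_i^3)/3$. The linear maps $s\mapsto u,v,r$ do not increase the maximum norm, so the remainder in (3) is uniform in $N$. Lemma 4 gives $N^{-1}\Omega s\cdot C(s)=O(\sigma^6)$. Replacing $s$ by $g$,

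$$\tau(g)/N=o(\sigma^4). \tag{13}$$

We now compute this circulation. The term $g_i^3$ is a gradient, and so is $\bar g_{w_i}^{\,3}$. By (9), the word and corpus terms therefore contribute $o(\sigma^4)$ to $\tau(g)/N$. On short documents $u_i=-p_0g_i$, so their contribution is zero.

On a long document of type $0$, equation (10) gives the amplitude $X$ on $L-1$ tokens and $Y$ on the last one, where

$$X=z\,\frac{L-1+2\alpha+\omega}{2\alpha(1+p)},\qquad Y=z\,\frac{L-1+(1+2\alpha)\omega}{2\alpha(1+p)} .$$

The corresponding amplitudes of $u$ are $p((L-2)X+Y)$ and $p(L-1)X$. For sinusoids $x,y$ with amplitudes $Z_1,Z_2$, we have $\langle\dot x\,y^3\rangle_\varphi=\frac38|Z_2|^2\operatorname{Im}(\bar Z_1Z_2)$. Each long document thus contributes

$$\frac{p^3(L-1)}8\,\operatorname{Im}(\bar XY)\Big[(L-1)^2|X|^2-|(L-2)X+Y|^2\Big] \tag{14}$$

to $\tau(g)$. Up to the common positive factor $|z|^2/(2\alpha(1+p))^2$,

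$$\operatorname{Im}(\bar XY)=\sqrt3\,\alpha(L+2\alpha),\qquad |X|^2-|Y|^2=6\alpha(L-2).$$

So $|Y|<|X|$, and the bracket in (14) is positive by the triangle inequality. Hence (14) is a positive constant times $|z|^4$. There are $\varepsilon N/L$ long documents, which contradicts (13).

It remains to obtain (ii). Fix a rational $\varepsilon>\varepsilon_*$ close enough to $\varepsilon_*$. By (4), $M=A-\Pi+O(1/N)$ in operator norm. Write

$$A-\Pi=A^{1/2}\big(I-A^{-1/2}\Pi A^{-1/2}\big)A^{1/2}.$$

By (11), the middle factor has eigenvalues $1$ and $1-\chi(\varepsilon)<0$. So $A-\Pi$ has a negative eigenvalue, and its inverse is bounded independently of $N$. Also $A-\Pi\preceq\frac32I$. Property (ii) follows for large $N$. ∎

### 4.3 Non-convergence

Lemma 5 and Proposition 8 give the two hypotheses of Lemma 3 for the nine-token corpus. Property (ii) persists under small changes of $(\alpha,\beta)$. Proposition 10 gives the same hypotheses for arbitrary hyperparameters. This proves our main result.

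**Theorem 11 (Non-convergence).** *Consider LDA with two topics and three words. In both cases below, for every admissible schedule and almost every initialisation, the iterates of Algorithm 1 do not converge.*

*(a) The algorithm is CVB0 or CVB, the corpus is* `aab`, `bbc`, `cca`*, and $(\alpha,\beta)$ lies in a nonempty open set that depends on the algorithm. This set contains $(\alpha,1)$ for all $\alpha<\alpha_*$ sufficiently close to $\alpha_*$.*

*(b) The algorithm is CVB0, the hyperparameters $\alpha,\beta>0$ are arbitrary, and the corpus is the one given by Proposition 10.*

*Neither the open set nor the corpus depends on the schedule or on the damping.*

**Corollary 12.** *In either case, let $H$ be the map of any sweep. There is no continuous function $V$ on $(-1,1)^N$ such that $V(H(s))<V(s)$ whenever $H(s)\ne s$.*

**Proof of the corollary.** Suppose that $V$ exists. Each trajectory of $H$ stays in a compact subcube, so $V$ converges along it. Every cluster point $\hat s$ then satisfies $V(H(\hat s))=V(\hat s)$, and hence $H(\hat s)=\hat s$. A sweep updates each coordinate once, so $T(\hat s)=\hat s$ and $\hat s=0$. Thus every trajectory converges, which contradicts Theorem 11. ∎

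## 5 Conclusion

CVB and CVB0 do not always converge, and in general neither is a descent method for any continuous objective. The cause is the Taylor approximation. For the exact collapsed update, the residual (3) is a gradient and has no circulation. Both approximations keep a symmetric linear part at the uniform point, but acquire a circulation at third order. In our examples, this prevents new fixed points from appearing when the uniform one loses stability. Damping cannot repair this, since it leaves the fixed points unchanged.

We have not quantified the size of the open set in Theorem 11(a). It also remains to extend the examples to more than two topics, and to find conditions on a corpus that ensure convergence.
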